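# A SHORT PROOF OF THE ERROR ESTIMATE FOR ADAPTIVELY REGULARIZED BANG-BANG CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic control problems with box constraints whose optimal adjoint state satisfies a measure condition with exponent $\kappa>0$. Given bounds on the discretization errors of the state and adjoint equations, D. Wachsmuth selected the Tikhonov parameter by a discrepancy rule and proved convergence rates for the controls in $L^1$. We derive this theorem from one identity for the adjoint state and one application of the measure condition. The argument treats all $\kappa$ at once and needs neither prior error estimates for states and adjoint states nor a growth inequality. For $\kappa<1$ it gives better exponents than the original theorem.

**Key words.** bang-bang control, Tikhonov regularization, discrepancy principle, gap function, error estimate

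**AMS subject classifications.** 49K20, 49M25, 49N45

## 1. Introduction

This article is concerned with the approximation of the optimal control problem

$$\text{minimize }\ \tfrac12\|Su-z\|_Y^2 \tag{1.1}$$

over the set

$$U_{ad}:=\{u\in L^2(D):\ u_a\le u\le u_b\ \text{ a.e. on } D\}. \tag{1.2}$$

Here $S$ is a bounded linear operator from $L^2(D)$ to a Hilbert space $Y$, and $z\in Y$. In computations one replaces $S$ by a discrete operator $S_h$ and adds a Tikhonov term, which leads to

$$\text{minimize }\ \tfrac12\|S_hu-z\|_Y^2+\tfrac\alpha2\|u\|_{L^2(D)}^2\quad\text{over } U_{ad}. \tag{1.3}$$

This is a variational discretization as introduced by Hinze [5]. Wachsmuth [11] proposed to take the largest $\alpha$ for which a computable discrepancy stays below the squared discretization error; see (2.2). His main result [11, Theorem 2.7] bounds the $L^1$-error of the resulting control under a measure condition on the optimal adjoint state. Our aim is a simpler proof of that result.

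We first describe the known arguments. The proof in [11] has four stages. It estimates the error of the unregularized discrete problem, following Deckelnick, Hinze [3] and distinguishing cases in the exponent $\kappa$. It then compares the regularized and unregularized discrete states, deduces an $L^\infty$-estimate for the adjoint states, and finally bounds the control error on three subsets of $D$. In [12], Wachsmuth bases a choice of $\alpha$ on discretization estimates that are robust in $\alpha$.

Much of the later work starts from the growth inequality

$$c\,\|u-u_0\|_{L^1(D)}^{1+1/\kappa}\le(p_0,u-u_0)\qquad\forall u\in U_{ad}, \tag{1.4}$$

where $u_0$ and $p_0$ are the optimal control and adjoint state. We refer to Seydenschwanz [8], von Daniels, Hinze [2], and von Daniels [1, Lemma 8], who traces it back to Wachsmuth, Wachsmuth [14]. The argument closest to ours is that of Fuica [4, Theorem 3.1]. It treats the Poisson equation with $\alpha=0$ and $\kappa\le1$, using (1.4) and an $L^1$–$L^2$ stability estimate. It can be adapted to the rule (2.2). One then has to prove (1.4), by cutting $D$ at a level of $|p_0|$ that depends on the unknown error, and afterwards solve a nonlinear inequality for that error.

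In the present proof, $D$ is cut once, at a level fixed in advance by the discrepancy and the discretization errors. The resulting inequality is linear in the error, and a division finishes the argument. This is Lemma 2.2. The theorem of [11] follows by inserting the parameter choice rule; see Theorem 2.3.

The two ingredients are not new. The splitting of the adjoint error occurs in [11, (1.7), (1.9)] and in [4], and the level-set estimate is the first step in the proof of (1.4) in [1]. Our contribution is to combine them directly, so that the intermediate results of both routes become unnecessary.

### 1.1. Notation

We write $(\cdot,\cdot)$ for the inner product of $L^2(D)$ and $\|\cdot\|_q$ for the norm of $L^q(D)$. The symbols $u_0$ and $u_{\alpha,h}$ denote solutions of (1.1) and (1.3), and

$$y_0:=Su_0,\quad p_0:=S^*(y_0-z),\quad y_{\alpha,h}:=S_hu_{\alpha,h},\quad p_{\alpha,h}:=S_h^*(y_{\alpha,h}-z).$$

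Constants $c$ do not depend on $\alpha$ or $h$.

### 1.2. Assumptions and preliminary results

Let $(D,\Sigma,\mu)$ be a finite measure space, and let $u_a,u_b\in L^\infty(D)$ with $u_a\le u_b$. Let $S,S_h\in\mathcal L(L^2(D),Y)$, $h>0$, have adjoints with values in $L^\infty(D)$. We put

$$M:=\|u_b-u_a\|_\infty,\qquad R:=\sup_{v\in U_{ad}}\|v\|_2 .$$

Both problems are convex and have solutions, since $U_{ad}$ is weakly compact. The solution of (1.3) is unique for $\alpha>0$. For $\alpha=0$ we fix one solution.

**Assumption 1.1.** *There are nondecreasing functions $\delta_2,\delta_\infty:(0,\infty)\to[0,\infty)$, tending to zero as $h\to0$, such that for all $h>0$ and $\alpha\ge0$*

$$\|(S-S_h)u_{\alpha,h}\|_Y\le\delta_2(h),\qquad \|(S^*-S_h^*)(y_{\alpha,h}-z)\|_\infty\le\delta_\infty(h).$$

**Assumption 1.2.** *There are $\kappa>0$ and $C>0$ such that*

$$\mu(\{|p_0|\le\epsilon\})\le C\epsilon^\kappa\qquad\forall\epsilon>0 .$$

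Assumption 1.1 is a weakened form of [11, Assumption 1.2]. Assumption 1.2 is [11, Assumption 1.4] and appears earlier in [3, 13]. Since $p_0$ is bounded, it forces $\mu(D)<\infty$, so the finiteness of $\mu$ is no additional restriction.

### 1.3. Necessary optimality conditions

The first-order conditions for (1.1) and (1.3) are the standard variational inequalities (see, e.g., [10])

$$(p_0,v-u_0)\ge0\qquad\forall v\in U_{ad}, \tag{1.5}$$

$$(\alpha u_{\alpha,h}+p_{\alpha,h},\,v-u_{\alpha,h})\ge0\qquad\forall v\in U_{ad}. \tag{1.6}$$

Given $u\in U_{ad}$, test (1.5) with the control that equals $u$ on $\{p_0(u-u_0)<0\}$ and $u_0$ elsewhere. This shows that the set is null, that is,

$$p_0\,(u-u_0)=|p_0|\,|u-u_0|\quad\text{a.e. on } D. \tag{1.7}$$

## 2. Error estimate for the parameter choice rule

For $u\in U_{ad}$ and $p:=S_h^*(S_hu-z)$, let

$$I_h(u):=\max_{v\in U_{ad}}(p,u-v)=\int_{\{p>0\}}(u-u_a)\,p\,\mathrm d\mu+\int_{\{p<0\}}(u-u_b)\,p\,\mathrm d\mu. \tag{2.1}$$

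The second expression results from maximizing pointwise. The functional $I_h$ is the gap function of the unregularized discrete problem; see Li, Milz [6] for its use as an error measure. With $I_{\alpha,h}:=I_h(u_{\alpha,h})$, the rule of [11] reads

$$\alpha(h):=\sup\{\alpha>0:\ I_{\alpha,h}\le\delta_2(h)^2+\delta_\infty(h)^2\}, \tag{2.2}$$

where $\sup\emptyset:=0$. Any proof has to use that the inequality in (2.2) persists at the supremum, so we check this first.

**Lemma 2.1.** *If $\alpha(h)<\infty$, then $I_{\alpha(h),h}\le\delta_2(h)^2+\delta_\infty(h)^2$.*

*Proof.* By (1.6) we have $I_{0,h}=0$, which settles the case $\alpha(h)=0$. For $\alpha,\beta>0$ put $d:=u_{\alpha,h}-u_{\beta,h}$. Testing the two inequalities (1.6) with each other's solution and adding gives

$$\alpha\|d\|_2^2+\|S_hd\|_Y^2\le(\beta-\alpha)(u_{\beta,h},d)\le|\beta-\alpha|\,R\,\|d\|_2 .$$

Thus $\alpha\mapsto u_{\alpha,h}$ is continuous from $(0,\infty)$ to $L^2(D)$. Since $U_{ad}$ is bounded, $I_h$ is continuous as well, and the claim follows. ∎

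The next lemma contains the whole error analysis. The control in it need not solve any optimization problem.

**Lemma 2.2.** *Let Assumption 1.2 hold. For $u\in U_{ad}$ set*

$$w:=(S-S_h)u,\qquad r:=(S^*-S_h^*)(S_hu-z).$$

*If $t\ge0$ satisfies $\|r\|_\infty\le t$ and $I_h(u)+\|w\|_Y^2\le t^{1+\kappa}$, then*

$$\|u-u_0\|_1\le K\,t^\kappa,\qquad K:=1+2^{1+\kappa}MC .$$

*Proof.* The hypotheses remain true when $t$ is increased, so it suffices to treat $t>0$. Let $e:=u-u_0$ and $p:=S_h^*(S_hu-z)$. From $p+r=S^*(S_hu-z)$ and $Su_0-S_hu=w-Se$ we obtain

$$p_0=p+r+S^*(w-Se). \tag{2.3}$$

Take the inner product with $e$. We have $(p,e)\le I_h(u)$ by (2.1), and $(w-Se,Se)_Y=\frac14\|w\|_Y^2-\|Se-\frac12w\|_Y^2$. Hence

$$(p_0,e)\le I_h(u)+t\|e\|_1+\tfrac14\|w\|_Y^2\le t^{1+\kappa}+t\|e\|_1 .$$

Together with (1.7), $|e|\le M$, and Assumption 1.2, this yields

$$t\|e\|_1-t^{1+\kappa}\le\int_D(2t-|p_0|)\,|e|\,\mathrm d\mu\le 2tM\,\mu(\{|p_0|\le2t\})\le MC\,(2t)^{1+\kappa}.$$

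Divide by $t$. ∎

We can now prove the main result. Its second part is [11, Theorem 2.7].

**Theorem 2.3.** *Let Assumptions 1.1 and 1.2 hold, and let $\alpha(h)$ from (2.2) be finite. Then*

$$\|u_0-u_{\alpha(h),h}\|_1\le c\left(\delta_2(h)^{\frac{2\kappa}{\kappa+1}}+\delta_\infty(h)^{\frac{2\kappa}{\kappa+1}}+\delta_\infty(h)^\kappa\right), \tag{2.4}$$

*where $c$ depends only on $\kappa$, $M$, and $C$. In particular, for every $h_{max}>0$ there is a constant $c$ such that for all such $h<h_{max}$*

$$\|u_0-u_{\alpha(h),h}\|_1\le c\begin{cases}\delta_2(h)^\kappa+\delta_\infty(h)^{\frac{\kappa}{2-\kappa}}&\text{if }\kappa\le1,\\[4pt] \delta_2(h)^{\frac{2\kappa}{\kappa+1}}+\delta_\infty(h)^{\frac{2\kappa}{\kappa+1}}&\text{if }\kappa>1.\end{cases} \tag{2.5}$$

*Proof.* By Assumption 1.1 and Lemma 2.1, the hypotheses of Lemma 2.2 hold for $u=u_{\alpha(h),h}$ and

$$t:=\delta_\infty(h)+\left(2\delta_2(h)^2+\delta_\infty(h)^2\right)^{\frac1{\kappa+1}}.$$

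This gives (2.4). For $h<h_{max}$ the numbers $\delta_2(h)$ and $\delta_\infty(h)$ are bounded, so exponents may be lowered at the cost of a constant. Now (2.5) follows from $\frac{2\kappa}{\kappa+1}\ge\kappa\ge\frac{\kappa}{2-\kappa}$ for $\kappa\le1$ and from $\kappa>\frac{2\kappa}{\kappa+1}$ for $\kappa>1$. ∎

For $\kappa<1$, estimate (2.4) improves both exponents in (2.5): that of $\delta_2(h)$ from $\kappa$ to $\frac{2\kappa}{\kappa+1}$, and that of $\delta_\infty(h)$ from $\frac\kappa{2-\kappa}$ to $\kappa$. The exponent $\kappa$ was already known for the regularization error alone [1], and for the Poisson equation without regularization [4].

**Remark 2.4.** Finiteness of $\alpha(h)$ is needed, here as in [11], only to give $u_{\alpha(h),h}$ a meaning. The same proof gives (2.4) for every $\alpha$ that satisfies the inequality in (2.2). Let $\bar u$ be the element of $U_{ad}$ of least $L^2$-norm. By $(\bar u,u_{\alpha,h}-\bar u)\ge0$ and (1.6),

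$$\alpha\|u_{\alpha,h}-\bar u\|_2^2\le(p_{\alpha,h},\bar u-u_{\alpha,h}).$$

The right-hand side is bounded for fixed $h$, so $u_{\alpha,h}\to\bar u$ as $\alpha\to\infty$. Hence the theorem also holds for $\alpha(h)=\infty$ if we set $u_{\infty,h}:=\bar u$. It follows that $\alpha(h)$ is finite for small $h$ unless $u_0=\bar u$. Moreover, (1.6) gives $I_{\alpha,h}\le\alpha R^2$, so $\alpha(h)>0$ whenever $\delta_2(h)+\delta_\infty(h)>0$.

**Remark 2.5.** As in [11, Remark 2.8], the discretization errors may be measured at the continuous solution instead. With $w:=(S-S_h)u_0$ and $r:=(S^*-S_h^*)(y_0-z)$, identity (2.3) is replaced by

$$p_0=p+r+S_h^*(w-S_he).$$

The proof of Lemma 2.2 then goes through with $S_he$ in place of $Se$. Thus Theorem 2.3 also holds if the two inequalities in Assumption 1.1 are replaced by $\|w\|_Y\le\delta_2(h)$ and $\|r\|_\infty\le\delta_\infty(h)$.

## 3. Application to an elliptic control problem

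Let $D=\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded polygonal or polyhedral Lipschitz domain, and let $Y=L^2(\Omega)$. Define $Su\in H_0^1(\Omega)$ as the weak solution of $-\Delta y=u$, and $S_hu$ as its Galerkin approximation by continuous piecewise linear elements. Both operators are self-adjoint and take values in $L^\infty(\Omega)$; for $S$ see [9].

In practice, $\delta_2(h)$ and $\delta_\infty(h)$ are replaced by computable estimators $\eta_y$ and $\eta_p$, which depend on $\alpha$ and on the mesh. In [11, Section 3.2] these are the residual estimators of Nochetto, Schmidt, Siebert, and Veeser [7]. Lemma 2.2 concerns a single control, so it applies to this situation as well.

**Corollary 3.1.** *Let Assumption 1.2 hold, and let $\rho,\tau>0$. Suppose that $\alpha\ge0$ and $\eta_y,\eta_p\ge0$ satisfy*

$$\|(S-S_h)u_{\alpha,h}\|_2\le\rho\,\eta_y,\qquad\|(S^*-S_h^*)(y_{\alpha,h}-z)\|_\infty\le\rho\,\eta_p,\qquad I_{\alpha,h}\le\tau(\eta_y^2+\eta_p^2).$$

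*Then, with $c$ depending only on $\kappa$, $M$, $C$, $\rho$, and $\tau$,*

$$\|u_0-u_{\alpha,h}\|_1\le c\left(\eta_p^\kappa+(\eta_y^2+\eta_p^2)^{\frac\kappa{\kappa+1}}\right).$$

*Proof.* Apply Lemma 2.2 with $u=u_{\alpha,h}$ and $t:=\rho\,\eta_p+\big((\tau+\rho^2)(\eta_y^2+\eta_p^2)\big)^{1/(\kappa+1)}$. ∎

The first two hypotheses express reliability of the estimators. The third is the acceptance test of the adaptive rule [11, (3.3)].
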